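# Sharp Phase-Locking Exponents of Discrete-time Phase-coupled Oscillators over Rings with Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how long $n$ identical discrete-time phase oscillators take to lock on a large ring whose links fail independently at every step. The coupling function $\Psi$ is odd and attractive, with simple zeros at $0$ and $\pi$ only, and the step size $\kappa\tau$ is below a bound independent of $n$. The link weights are i.i.d. in $[0,1]$, have mean $\mu$, and vanish with probability $1-p\in(0,1)$. First, we prove that a state with relative phases of order $1/n$ and a fixed winding number $q\neq0$ keeps that winding number for $\exp((\Lambda t_{|q|}+o(1))n^2)$ steps. Here $\Lambda=-\log(1-p)/(\mu\kappa\tau\Psi'(0))$, and $t_{|q|}$ is an explicit absorption time of the heat equation. Second, we prove that a large ring locks almost surely from every state having a relative phase outside $\{0,\pi\}$. The mean locking time from independent uniform phases is $\exp((\Lambda t_1+o(1))n^2)$, with $t_1\approx0.0492$. For Bernoulli links this exponent increases with $p$, so more reliable links make a large ring slower to lock on average.

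## I. Introduction

Link failures are usually regarded as an obstacle to synchronization. Jafarian, Mamduhi and Johansson [1] studied discrete-time phase oscillators whose links are present independently with probability $p$ at each step. Their Corollary 2 states that, for identical frequencies and a small sampling time, every $p>0$ yields phase-locking. In their five-node simulations, a larger $p$ gives faster locking.

On a ring, failures play a different role. With perfectly reliable links, a ring supports twisted states, in which the phases wind around the circle forever. Such a state can lock only because links fail. We ask how long this takes, and how the answer depends on the size of the ring, the coupling function and the reliability of the links.

### A. Related works

Twisted states and their basins were studied in [2]. Almost-global convergence to twisted states in a deterministic discrete-time ring was proved in [3]. Random choice of links as a means of global synchronization on the circle appears in the gossip algorithms of [4].

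Besides [1], the closest work is that of Groisman, Huang and Vivas [5], on continuous-time Kuramoto oscillators with Markovian links. They show that twisted states cease to be equilibria, conjecture almost-global synchronization, and raise the issue of the persistence of twisted states. We know of no earlier asymptotic formula for the lifetime of these states under link failures.

For small additive noise, transitions between twisted states are described by Freidlin–Wentzell and Eyring–Kramers laws [6], [7]. That model is reversible, and its exponent is an energy barrier, which stays bounded as the ring grows. Here the noise is multiplicative and is not small, and the exponent has a different origin.

Our proofs borrow three ideas. The linearized dynamics is a variant of the potlatch process [8]. The concentration of a random walk by control of its holding probabilities was studied in [9]. Lemma 2 is a discrete form of the duality estimate of Pierre and Schmitt [10].

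### B. Main contributions

All results concern rings with identical frequencies, under Assumptions 1 and 2, as $n\to\infty$ with the other parameters fixed.

First, we find the exact exponent of the lifetime of a state with relative phases $O(1/n)$ and a fixed nonzero winding number (Theorem 1). At exponential order, no pattern of failures unwinds the ring more efficiently than one long outage of one link.

Second, we bound the expected locking time from every state outside $\{0,\pi\}^n$ (Theorem 2). This gives, for large discrete-time rings, a counterpart of the conjecture in [5].

Third, we find the exact exponent of the mean locking time from uniformly random phases (Corollary 1). For Bernoulli links it increases with $p$.

### C. Outline

Section II introduces the model and Section III states the problems. Sections IV and V give the results, Section VI evaluates the constants, and Section VII concludes. The appendices contain all proofs.

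**Notation:** For vectors indexed by $\mathbb Z_n$, let $(\Delta v)_e=v_{e+1}-2v_e+v_{e-1}$. Products, absolute values and inequalities of vectors are entrywise. We write $d(\xi)=\operatorname{dist}(\xi,\pi\mathbb Z)$. The letter $C$ denotes constants, independent of $n$ and of the state, that may change from line to line. All $o(1)$ terms are uniform in the state.

## II. Model and Preliminaries

Nodes and edges are indexed by $\mathbb Z_n$, and edge $e$ joins nodes $e$ and $e+1$. The phases obey, modulo $2\pi$,

$$\theta_i(k+1)=\theta_i(k)+\tau\omega-\kappa\tau\big[\beta_i(k)\Psi(\theta_i(k)-\theta_{i+1}(k))+\beta_{i-1}(k)\Psi(\theta_i(k)-\theta_{i-1}(k))\big],$$

where $\tau>0$ is the sampling time, $\kappa>0$ the coupling strength and $\omega$ the common frequency.

**Assumption 1.** The function $\Psi$ is $2\pi$-periodic, odd, continuously differentiable and positive on $(0,\pi)$, with $\Psi'(0)>0>\Psi'(\pi)$. Moreover, $L:=\kappa\tau\max|\Psi'|<1/4$.

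**Assumption 2.** The weights $\beta_e(k)$ are i.i.d. in $[0,1]$, with mean $\mu$ and $p:=\mathsf P(\beta_e(k)>0)\in(0,1)$.

The random network of [1] is the Bernoulli case, in which $\mu=p$.

### A. Preliminaries

Let $x_e=\theta_{e+1}-\theta_e\in(-\pi,\pi]$. Set $g(\xi)=\kappa\tau\Psi(\xi)/\xi$, with $g(0)=\kappa\tau\Psi'(0)$. This function is continuous, at most $L$, and positive on $(-\pi,\pi)$. Define

$$r_e=\beta_e\,g(x_e)\in[0,\tfrac14),\qquad J_e=r_ex_e,\qquad D=\mu g(0).$$

Then $x(k+1)$ is the reduction modulo $2\pi$ of $y(k+1):=x(k)+\Delta J(k)$. We put $y(0)=x(0)$. The dynamics commutes with $x\mapsto-x$.

Along a trajectory we also consider the linear equation

$$u(k+1)=u(k)+\Delta\big(r(k)u(k)\big).\tag{1}$$

Let $M=\sum_e|x_e|$ and $\eta=\max_e d(x_e)$.

**Lemma 1.** The following statements hold.

1. If $u(0)=|x(0)|$, then $|x(k)|\le|y(k)|\le u(k)$ for all $k$.
2. The entries of $|x(k)|+\Delta(r(k)|x(k)|)-|x(k+1)|$, called the *losses* at the edges, are nonnegative and sum to $M(k)-M(k+1)$.
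3. In step $k$, each relative phase moves by at most $4L\eta(k)$. Hence $(1-4L)\eta(k)\le\eta(k+1)\le2\eta(k)$.

**Lemma 2.** Every real solution of (1) with $\|u(0)\|_1\le m$ satisfies $\|u(k)\|_1\le m$ and

$$\sum_{k<K}\sum_e r_e(k)u_e(k)^2\le m^2(n+K/n).$$

**Random walks.** Let $S$ be the walk on $\mathbb Z_n$ that moves to each neighbor with probability $1/4$ and otherwise stays. Define

$$F(t)=1-\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2t}}{j^2}.$$

This is the mass lost by time $t$ under $v_t=v_{\xi\xi}$ on $(0,1)$, with absorbing ends and initial value $1$ [11, Ch. 4]. It increases continuously and strictly from $0$ to $1$. We use three standard facts, the first from Donsker's theorem and the others from [12].

- **(W1)** From a uniform start, the probability that $S$ visits a given site within $4tn^2$ steps tends to $F(t)$.
- **(W2)** For every $\varepsilon>0$ there is $A_0$ such that all $j$-step transition probabilities are at most $(1+\varepsilon)/n$ when $j\ge A_0n^2$.
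- **(W3)** From inside an arc of $\ell$ sites, the expected time to reach an end is at most $\ell^2$.

**The tracer.** Fix the weights and a vector $\nu\ge0$. Start $S$ from the measure $\nu$, and take independent uniform variables $U_j$ on $[0,1]$. Denote their joint measure, of total mass $\|\nu\|_1$, by $\mathsf Q$. Put

$$N_0=0,\qquad X_j=S_{N_j},\qquad N_{j+1}=N_j+\mathbf 1\{U_j<4r_{X_j}(j)\}.$$

The tracer $X$ moves from $e$ to each neighbor with probability $r_e(j)$. Thus $u_e(j)=\mathsf Q(X_j=e)$ solves (1) with $u(0)=\nu$. The weights affect the clock $N$, but not the walk $S$.

## III. Problem Formulation

The winding number of a state is the integer $W(x)=\frac1{2\pi}\sum_ex_e$. The $q$-twisted state is $x_e\equiv2\pi q/n$.

**Definition 1.** The *lifetime* of the initial winding number is
$$\sigma=\min\{k:W(x(k))\ne W(x(0))\}.$$

**Definition 2.** For $\gamma\in(0,\pi/2)$, the *locking time* $T_\gamma$ is the first time at which all pairs of phases are within geodesic distance $\gamma$.

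**Problem 1.** Determine the growth of $\sigma$ with $n$, starting from a twisted state.

**Problem 2.** Bound $\mathsf E[T_\gamma]$ for an arbitrary initial state, and determine its growth for uniformly random initial phases.

The answers involve the constants

$$\Lambda=\frac{-\log(1-p)}{\mu\kappa\tau\Psi'(0)},\qquad t_q=F^{-1}\Big(\frac1{2q}\Big),\quad q\ge1.$$

## IV. Lifetime of a Twisted State

The following heuristic example explains the constants. It is not used in the proofs.

**Example 1.** Start from the $q$-twisted state with $q\geq1$, and suppose that one link stays down. The other relative phases approximately follow a heat equation with diffusivity $D$, for which the broken link is absorbing. After $k$ steps, the gap across that link is about $2\pi qF(Dk/n^2)$. It reaches $\pi$ when $k=t_qn^2/D$. An outage of this length has probability $\exp(-\Lambda t_qn^2)$.

Several simultaneous, intermittent or moving outages might be expected to do better. They do not.

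**Theorem 1.** Let Assumptions 1 and 2 hold, and fix an integer $q\ne0$ and $R>0$. For any sequence of initial states with $W(x(0))=q$ and $\max_e|x_e(0)|\le R/n$,

$$\frac{\log\sigma}{n^2}\to\Lambda t_{|q|}\ \text{ in probability},\qquad\frac{\log\mathsf E[\sigma]}{n^2}\to\Lambda t_{|q|}.$$

**Sketch of the proof:** The tracer's clock can be substantially delayed only on edges carrying a macroscopic mass. By Lemma 2, such edges must be almost always down, which costs a factor $1-p$ per edge and step. If the total delay is at most $sn^2/D$ steps, a tracer can be at a given edge only if $S$ visits that edge during a deterministic window of about $4sn^2$ steps. The mass on the edge is then at most about $2\pi|q|F(s)$. The matching upper bound uses the outage of Example 1. See Appendix G. □

## V. Phase-Locking Time

The states with $\eta=0$, that is, those in $\{0,\pi\}^n$, are fixed for every choice of weights. On a large ring, every other state locks.

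**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $\gamma\in(0,\pi/2)$ and $\varepsilon>0$. There are $C$ and $n_0$ such that, for $n\ge n_0$ and every initial state $x$ with $\eta(x)>0$,

$$\mathsf E_x[T_\gamma]\le e^{(\Lambda t_1+\varepsilon)n^2}+e^{Cn}\log^+\frac1{\eta(x)},$$

and $x(k)\to0$ almost surely.

**Sketch of the proof:** The quantity $M$ never increases. If relative phases of both signs are present, or the state is close to $\{0,\pi\}^n$, prescribing $O(n)$ weights forces $M$ to decrease. Otherwise, outages of total length about $t_1n^2/D$ suffice. See Appendix H. □

The exponent in Theorem 2 is attained.

**Corollary 1.** Let Assumptions 1 and 2 hold, and fix $\gamma\in(0,\pi/2)$.

1. For initial states as in Theorem 1 with $|q|=1$, $n^{-2}\log T_\gamma\to\Lambda t_1$ in probability.
2. For independent uniform initial phases, $n^{-2}\log\mathsf E[T_\gamma]\to\Lambda t_1$.

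**Remark 1 (Reliability slows locking).** For Bernoulli links, $\Lambda$ is proportional to $-\log(1-p)/p$, which increases strictly from $1$ to $\infty$ on $(0,1)$. Raising $p$ therefore multiplies the mean locking time in Corollary 1 by a factor exponential in $n^2$. At $p=1$ the twisted states are fixed points. Hence the phase-locking statement of [1] requires $p<1$ on rings, as well as the exclusion of the nonzero states in $\{0,\pi\}^n$.

**Remark 2 (Universality).** Within Assumptions 1 and 2, the exponents depend on the coupling function only through $\Psi'(0)$, and on the law of the weights only through $\mu$ and $p$.

## VI. Numerical Values

Solving $F(t)=1/(2q)$ gives $t_1\approx0.04918$ and $t_2\approx0.01227$. Since $F(t)\sim4\sqrt{t/\pi}$ as $t\to0$, we have $t_q\sim\pi/(64q^2)$.

The table uses the coupling $\Psi(\theta)=\sin\theta+0.3\sin3\theta$ of [1], with $\kappa\tau=0.1$ and Bernoulli links. Its entries are values of the limiting formula, not simulation results.

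| $p$ | 0.1 | 0.3 | 0.8 | 0.99 |
|---|---|---|---|---|
| $\Lambda t_1$ | 0.273 | 0.308 | 0.521 | 1.204 |

## VII. Conclusions

Under Assumptions 1 and 2, independent link failures make a large ring lock from every state outside $\{0,\pi\}^n$. The mean time from uniform phases is exponential in $n^2$, with an exponent given by the heat equation. Corollary 1.2 concerns the mean, and we have not shown that a typical uniform initial state takes equally long. The sequence of winding numbers visited after the first slip, and the exponents on other graphs, also remain open.

## Appendix A. Proofs of Lemmas 1 and 2

Throughout the appendices, $n$ is sufficiently large.

*Lemma 1.* The map $v\mapsto v+\Delta(rv)$ has nonnegative coefficients and preserves sums. Reduction modulo $2\pi$ does not increase absolute values. This gives parts 1 and 2. Part 3 follows from $|J_e|\le L\,d(x_e)$. □

*Lemma 2.* The $\ell^1$ bound follows from the same two properties of the map. Let $\bar u$ be the mean of $u$. Let $\vartheta$ be the mean-zero vector with $\vartheta_{e+1}-\vartheta_e=u_e-\bar u$, and let $V=\|\vartheta\|_2^2$. Since $|\vartheta_i|\le\frac12\|u-\bar u\|_1\le m$, we have $V\le m^2n$.

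Write $j=ru$. One step adds $j_i-j_{i-1}$ to $\vartheta_i$, so

$$V(k+1)-V(k)\le-2\sum_ej_e(u_e-\bar u)+4\sum_ej_e^2\le-\sum_er_eu_e^2+\frac{m^2}{2n}.$$

Summing over $k$ completes the proof. □

## Appendix B. Lemma 3: Statement and Proof

For $\delta\in(0,\pi)$, let $\sigma_\delta=\min\{k:\max_e|y_e(k)|>\pi-\delta\}$. No reduction modulo $2\pi$ occurs before $\sigma_\delta$, so $\sigma\ge\sigma_\delta$.

**Lemma 3.** Fix $m,s,A>0$ with $mF(s)<\pi-\delta$, and let $k\le An^2$. Suppose that $S$, started from the measure $|x(0)|$, puts mass at most $m/n$ on each site at time $\max\{0,\lfloor4Dk-4(s+1)n^2\rfloor\}$. Then, uniformly in $k$,

$$\mathsf P(\sigma_\delta=k)\le e^{-(\Lambda s-o(1))n^2}.$$

*Proof.* Use the tracer with $\nu=|x(0)|$. Its total mass is at most $m$, and the bound $m/n$ for $S$ persists at later times.

Choose $\varepsilon\in(0,1/2)$ with $mF(s+4\varepsilon)+\varepsilon<\pi-\delta$. Then choose $b\in(0,1)$ so small that

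$$|g-g(0)|\le\varepsilon/A\ \text{ on }[-b,b],\qquad\frac{\varepsilon^6}{2A^3bm}\ge\Lambda s.$$

Call a pair $(e,j)$ with $j<k$ *heavy* if $u_e(j)>b$, and *light* otherwise. This is determined by the weights before time $j$.

*Step 1: the number of heavy pairs.* Let $H$ be the number of heavy pairs and $Z$ the sum of their weights. On $\{\sigma_\delta=k\}$, the values $g(x_e(j))$ with $j<k$ are bounded below by a positive constant. Lemma 2 then gives $Z\le Cn$.

Let $\phi=\mathsf E[e^{-\sqrt n\beta}]$, which tends to $1-p$. By successive conditioning, $e^{-\sqrt nZ}\phi^{-H}$ has mean one. Markov's inequality yields

$$\mathsf P\big(\sigma_\delta=k,\ H\ge sn^2/D\big)\le e^{Cn^{3/2}}\phi^{sn^2/D}=e^{-(\Lambda s-o(1))n^2}.\tag{2}$$

*Step 2: the weights seen on light pairs.* Define

$$Y_j=\sum_{i<j}(\beta_{X_i}(i)-\mu)\mathbf 1\{(X_i,i)\text{ light}\},\qquad\Gamma_j=\int Y_j^2\,d\mathsf Q.$$

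Then $\Gamma_{j+1}-\Gamma_j\le m+2\sum_ew_e(j)(\beta_e(j)-\mu)$, where

$$w_e(j)=\mathbf 1\{(e,j)\text{ light}\}\int_{\{X_j=e\}}Y_j\,d\mathsf Q.$$

These coefficients depend only on the weights before time $j$. They vanish on heavy pairs and satisfy $|w_e(j)|\le ku_e(j)$, so $\sum_ew_e(j)^2\le k^2bm$. Applying Hoeffding's lemma conditionally at each step gives

$$\mathsf P(\Gamma_k>mk+\varepsilon^3n^4)\le\exp\Big(-\frac{\varepsilon^6n^2}{2A^3bm}\Big)\le e^{-\Lambda sn^2}.\tag{3}$$

*Step 3: the clock.* Suppose that $\sigma_\delta=k$ for a realization of the weights outside the events in (2) and (3). By Chebyshev's inequality, $|Y_k|\le\varepsilon n^2$ outside $\mathsf Q$-measure $\varepsilon+o(1)$.

The process $N_j-4\sum_{i<j}r_{X_i}(i)$ is a $\mathsf Q$-martingale with increments bounded by one. Its absolute value at time $k$ is thus at most $\varepsilon n^2$ outside $\mathsf Q$-measure $o(1)$.

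Consider a tracer outside these two exceptional sets, and the sum $4\sum_{i<k}r_{X_i}(i)$. Heavy pairs contribute at most $Z\le\varepsilon n^2$. On light pairs, $|x_e|\le b$ by Lemma 1. They contribute $4D$ times their number, with an error of at most $5\varepsilon n^2$. Their number along the path lies between $k-H$ and $k$. Therefore

$$N_k\in\big[\,4Dk-(4s+7\varepsilon)n^2,\ 4Dk+7\varepsilon n^2\,\big].$$

If $X_k=e$, then $S$ visits $e$ during this deterministic interval. By the hypothesis and (W1),

$$u_e(k)\le mF(s+4\varepsilon)+\varepsilon+o(1)<\pi-\delta$$

for every $e$. Since $|y(k)|\le u(k)$, this contradicts $\sigma_\delta=k$. The lemma follows from (2) and (3). □

## Appendix C. Lemma 4: Statement and Proof

Call an edge *off* if its weight is $0$, and *on* if its weight is at least $\mu$. Both events have probability at least some $p_*>0$. By Assumption 1, there is a fixed $c\in(0,1/16)$ such that

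$$|J_e|\le\tfrac14d(x_e)\le\tfrac\pi8\ \text{ always},\qquad|J_e|\ge4c\,d(x_e)\ \text{ if $e$ is on}.\tag{4}$$

A *strategy* prescribes at each step, as a function of the past, that certain edges be on or off. Let $\tilde{\mathsf P}$ be the law under which each prescribed weight is drawn conditionally on its prescription, and the others as usual.

Let $E$ be an event determined by a bounded number of steps. Suppose that, on $E$, these steps contain at most $K_0$ off prescriptions and at most $K_1$ further prescriptions of either kind. The likelihood ratio gives

$$\mathsf P(E)\ge(1-p)^{K_0}p_*^{K_1}\,\tilde{\mathsf P}(E).\tag{5}$$

**Lemma 4.** Let $\zeta>0$. Suppose that $x_e\in[\zeta,\pi-\zeta]$ and $x_f\notin(-c^n\zeta,\pi-c^n\zeta)$ for some edges $e,f$. With probability at least $e^{-Cn}$, $M$ decreases by at least $c^n\zeta$ within $n$ steps.

*Proof.* We first describe a *push* from $e$ to $e+1$. For at most two steps, prescribe $e$ on and $e-1,e+1,e+2$ off. After the first step, $x_e\in[\zeta/2,\pi-\zeta]$. By (4), the two increments $s_1,s_2$ of $x_{e+1}$ lie in $[2c\zeta,\pi/8]$.

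Represent the initial value of $x_{e+1}$ by $v\in(-c\zeta,2\pi-c\zeta]$. There are three cases.

- If $v\le\pi-s_1-c\zeta$, then $x_{e+1}\in[c\zeta,\pi-c\zeta]$ after one step. We end the push, and $e+1$ becomes the source, with parameter $c\zeta$.
- If $\pi-s_1-c\zeta<v\le\pi$, the loss at $e+1$ over the two steps is $2(v+s_1+s_2-\pi)\ge2c\zeta$.
- If $v>\pi$, then $x_{e+1}\le-c\zeta$, and the loss in the first step is $2\min\{|x_{e+1}|,s_1\}\ge2c\zeta$.

Push repeatedly along a shortest arc from $e$ to $f$, until one of the last two cases occurs. Meanwhile, keep $f-1,f,f+1$ off, except for the current source. Then $x_f$ is unchanged until the source is adjacent to $f$. At that point the parameter is at least $c^{n-1}\zeta$, so the hypothesis on $x_f$ excludes the first case.

Thus a loss of at least $c^n\zeta$ occurs within $n$ steps, using at most $7n$ prescriptions. Lemma 1 and (5) complete the proof. □

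## Appendix D. Lemma 5: Statement and Proof

Set $\rho=c/4$.

**Lemma 5.** Suppose that the initial state satisfies $0<\eta\le\rho^n$ and $M>n\eta$.

1. With probability at least $e^{-Cn}$, $M$ decreases by at least $2n\eta$ within $Cn$ steps.
2. The time $T^*=\min\{k:\eta(k)>\rho^n\}$ satisfies $\mathsf E[T^*]\le e^{Cn}\log(1/\eta)$.

*Proof.* Every relative phase is within $\eta$ of $0$ or $\pi$ on the circle. The number near $\pi$ is even, because $\sum_ex_e\in2\pi\mathbb Z$. It is nonzero, because $M>n\eta$. Choose two such edges $e\ne f$.

*Part 1.* Suppose that $d(x_i)\ge\xi$ and $d(x_{i+1})<c\xi$. By (4), one step with $i$ on and $i+1,i+2$ off gives $d(x_{i+1})\ge c\xi$. Starting from an edge that attains $\eta$, we can thus obtain $d(x_e)\ge c^n\eta$ within $n$ steps. By Lemma 1, $x_e$ and $x_f$ are then within $2^n\eta$ of $\pi$. By symmetry, assume that $x_e\in(0,\pi)$.

Now prescribe $e$ on, and all other edges among $e\pm1,f,f\pm1$ off. Each step multiplies $\pi-x_e$ by a factor in $[1+8c,3/2]$. Stop when $\pi-x_e$ first reaches $\zeta:=(2/c)^n\eta\le2^{-n}$, which takes at most $Cn$ steps.

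During this stage, $x_f$ is unchanged, or moves in the positive direction by at most $\zeta$ if $f$ is adjacent to $e$. Since $c^n\zeta=2^n\eta$, Lemma 4 applies. It gives a decrease of $2^n\eta\ge2n\eta$, with $O(n)$ prescriptions in total.

*Part 2.* Before $T^*$, the state stays within $\rho^n$ of one point $x^*\in\{0,\pi\}^n$. The quantity $z(k)=M(k)-M(x^*)$ is nonincreasing, and $|z(k)|\le n\eta(k)<1$ for $k<T^*$.

Divide time into blocks of the length given by part 1. Call a block starting at $k<T^*$ *successful* if $M$ decreases by at least $2n\eta(k)$ during it. This has conditional probability at least $e^{-Cn}$. Let $k_1$ be the start of the first successful block, or $T^*$ if there is none. Then $\mathsf E[k_1]\le e^{Cn}$.

After the first success, $z\le-n\eta(k_1)$, and each later success at least triples $|z|$. By Lemma 1, the number of successes is therefore at most $2+\log(1/\eta)+Ck_1$. The expected number of blocks starting before $T^*$ is at most $e^{Cn}$ times the expected number of successes. This proves part 2. □

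## Appendix E. Lemma 6: Statement and Proof

Let $\iota=(c\rho)^n/4$ and
$$\mathcal P=\{x:-\iota<x_e<\pi-\iota\text{ for all }e\}.$$
While the state remains in $\mathcal P$, no reduction modulo $2\pi$ occurs, so $x$ solves (1).

**Lemma 6.** Fix $q\ge1$ and $s>t_q$. From every $x\in\mathcal P$ with $W(x)\ge q$, the state leaves $\mathcal P$ within $Cn^2$ steps with probability at least $e^{-(\Lambda s+o(1))n^2}$.

*Proof.* Fix $t_q<s'<s''<s$, and $b\in(0,1)$ such that $g\ge g(0)s''/s$ on $[-b,b]$.

*Step 1: choice of the broken edges.* We find constants $m_0,\varepsilon_0>0$, a set $I$ of edges with $\sum_I|x_e|\le m_0$, and a set $\mathcal B\subset I$ of one or two edges, such that the walk started from $\nu=x^+\mathbf 1_I$ satisfies

$$\mathsf Q\big(S\text{ visits }\mathcal B\text{ within }4s'n^2/|\mathcal B|\text{ steps}\big)\ge|\mathcal B|\pi+2\varepsilon_0.\tag{6}$$

If $M>m_0$, the ring contains $\lfloor(m_0-1)/(5\pi)\rfloor$ disjoint arcs, on each of which $\sum x_e^+\in[4\pi,5\pi]$. Let $I$ be the shortest, and let $\mathcal B$ consist of its two end edges. For a large fixed $m_0$, (W3) and Markov's inequality make the left side of (6) at least $3\pi$.

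If $M\le m_0$, take $I=\mathbb Z_n$ and $\mathcal B=\{f\}$. By (W1), the average over $f$ of the left side of (6) is at least $2\pi q(F(s')-o(1))$. Since $2\pi qF(s')>\pi$, some $f$ satisfies (6).

Write $I^\circ=I\setminus\mathcal B$. While $\mathcal B$ is off and the state is in $\mathcal P$, $x$ agrees on $I^\circ$ with the solution of (1) started from $x\mathbf 1_{I^\circ}$. Lemma 2 applies to this solution with $m=m_0$.

*Step 2: the strategy.* Call $f\in I^\circ$ *critical* if $x_f\ge7\pi/8$, and write $d_f=\pi-x_f$. Call a state in $\mathcal P$ *ripe* if some critical $f$ has a neighbor $e$ with $3d_f\le x_e\le x_f$.

From a ripe state, a bounded number of prescriptions forces an exit from $\mathcal P$. Indeed, let $\xi$ be the current value of $d_f$. Keep $e$ on and the other edges among $e\pm1,f\pm1$ off. Until $f$ has received a total of $\xi$, we have $x_e\in[\xi,\pi-\xi]$, so each step delivers at least $4c\xi$ to $f$.

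It therefore suffices to reach a state that is ripe or outside $\mathcal P$. Let $\chi$ be the first such time, and let $K=\lfloor sn^2/(|\mathcal B|D)\rfloor$. At all times $k<\min\{\chi,K\}$, prescribe $\mathcal B$ off, every critical edge on, and the neighbors of critical edges off. These prescriptions are consistent, because two adjacent critical edges make a state ripe.

*Step 3: exceptional times are few.* Work under $\tilde{\mathsf P}$, at times before $\min\{\chi,K\}$. While $f$ is critical, $d_f$ grows by a factor of at least $1+8c$ per step. Since $d_f>\iota$, every initially critical edge ceases to be critical by some time $k_0\le Cn$.

Suppose that $f$ becomes critical at a time $k\ge1$, and put $\xi=d_f(k)$. The state is not ripe, so each neighbor $e\in I^\circ$ has $x_e(k)<3\xi$. By (1), $x_e(k-1)\le6\xi+\iota\le7\xi$. Neighbors in $\mathcal B$ send nothing to $f$. Consequently

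$$\pi-\xi=x_f(k)<\frac{7\pi}8+\frac{7\xi}2,$$

which gives $\xi>\pi/36$. Thus, from time $k_0$ on, $x_e\le35\pi/36$ on $I^\circ$, and $g(x_e)\ge g_*$ there for a constant $g_*>0$.

Call a time $k<\min\{\chi,K\}$ *bad* if $k<k_0$ or $\max_{I^\circ}x_e(k)>b$. At a bad time $k\ge k_0$, some edge of $I^\circ$ with $x_e>b$ is not prescribed off. The conditional mean of $\sum_{I^\circ}r_ex_e^2$ is then at least $\mu g_*b^2$.

By Lemma 2, the expected number of bad times is at most $Cn$. With $\tilde{\mathsf P}$-probability $1-o(1)$, there are at most $n^{3/2}$ of them. Prescriptions outside $\mathcal B$ occur only at bad times, and at most $3m_0$ at each.

*Step 4: absorption.* Let $E$ be the event that $\chi>K$ and there are at most $n^{3/2}$ bad times. We show that $\tilde{\mathsf P}(E)\to0$.

Use the tracer started from $\nu$. Under the joint measure of the weights and the tracer, let $G_K$ be $N_K$ minus the sum of the conditional means of its increments. This is a martingale, and its second moment is at most $m_0K$.

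On $E$, the set $\mathcal B$ absorbs the tracer. The negative part of $x(0)$ has mass at most $n\iota$, so the linearity of (1) gives

$$\mathsf Q(X_K\in\mathcal B)\le\sum_{f\in\mathcal B}x_f(K)+n\iota\le|\mathcal B|\pi+n\iota.$$

By (6), tracers of $\mathsf Q$-measure at least $\varepsilon_0$ therefore remain in $I^\circ$ throughout and have $N_K<4s'n^2/|\mathcal B|$. For these tracers, the conditional means sum to at least

$$4D\frac{s''}s\,(K-n^{3/2})=\Big(\frac{4s''}{|\mathcal B|}-o(1)\Big)n^2.$$

Hence $|G_K|\ge(s''-s')n^2$ for them. Chebyshev's inequality gives $\tilde{\mathsf P}(E)\le C/n^2$.

With $\tilde{\mathsf P}$-probability at least $1/2$, we thus have $\chi\le K$, using at most $sn^2/D$ off prescriptions on $\mathcal B$ and $Cn^{3/2}$ others. Inequality (5) completes the proof. □

## Appendix F. Lemma 7: Statement and Proof

**Lemma 7.** Fix $q\ge1$, $s>t_q$ and $\gamma\in(0,\pi/2)$. Let $T^{(q)}=\min\{k:M(k)\le2\pi(q-1)+\gamma\}$. If $\eta(x)>0$, then

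$$\mathsf E_x[T^{(q)}]\le e^{(\Lambda s+o(1))n^2}+e^{Cn}\log^+\frac1{\eta(x)}.$$

*Proof.* Consider a state with $\eta>\rho^n$ and $M>2\pi(q-1)+\gamma$. We claim that, with probability at least $e^{-(\Lambda s+o(1))n^2}$, $M$ decreases by at least $e^{-Cn}$ within $Cn^2$ steps.

By symmetry, assume that some $x_e\in[\rho^n,\pi-\rho^n]$. Put $\zeta=\rho^n/4$, so that $c^n\zeta=\iota$. If $x\notin\mathcal P$, Lemma 4 proves the claim.

If $x\in\mathcal P$, then $2\pi W\ge M-2n\iota$, so $W\ge q$. Stop at the first time $k$ with $x(k)\notin\mathcal P$ or $\eta(k)\le\rho^n$. By Lemma 6, $k\le Cn^2$ with the required probability. There are two cases.

- Suppose that $x(k)\in\mathcal P$. Then $M(k)\ge2\pi$ and $(1-4L)\rho^n\le\eta(k)\le\rho^n$, so part 1 of Lemma 5 applies.
- Suppose that $x(k)\notin\mathcal P$. An edge $e$ attaining $\xi:=\eta(k-1)>\rho^n$ has $x_e(k-1)\in[\xi,\pi-\xi]$. By (4), $x_e(k)\in[(\xi-\iota)/2,\ \pi-\xi/2]\subset[\zeta,\pi-\zeta]$, so Lemma 4 applies.

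Either case costs only a further factor $e^{-Cn}$, and the claim follows.

Now divide the time before $T^{(q)}$ as follows. If $\eta>\rho^n$, run a *round* of the length given by the claim. Otherwise, *wait* until $\eta>\rho^n$.

Since $M\le\pi n$ is nonincreasing, the claim bounds the expected number of rounds by $e^{(\Lambda s+o(1))n^2}$. By Lemma 1, a wait that follows a round starts with $\log(1/\eta)\le Cn^2$. By part 2 of Lemma 5, its conditional mean duration is at most $e^{Cn}$. A possible initial wait has mean at most $e^{Cn}\log^+(1/\eta(x))$. Adding these durations proves the lemma. □

## Appendix G. Proof of Theorem 1

*Upper bound.* At time $T^{(|q|)}$ we have $|W|<|q|$, so $\sigma\le T^{(|q|)}$. Also $\eta(x(0))\ge2\pi/n$. Lemma 7 gives $\limsup n^{-2}\log\mathsf E[\sigma]\le\Lambda t_{|q|}$. Markov's inequality gives the upper bound in probability.

*Lower bound.* Fix $0<s<t_{|q|}$. Choose $m>m'>2\pi|q|$ and $\delta>0$ with $mF(s)<\pi-\delta$. Choose $s_0\in(0,s)$ with $2RF(s_0)<\pi-\delta$.

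Let $K=An^2$ for a large integer $A$. By (W2), the hypothesis of Lemma 3 holds at $k=K$:

- with parameters $(2R,s_0)$, for every state with $M\le R$;
- with parameters $(m,s)$, for every state with $M\le m'$.

For the given initial state, it also holds with $(2R,s_0)$ at every $k\le K$. Using the Markov property at time $k-K$ when $k>K$, we obtain

$$\mathsf P(\sigma_\delta=k)\le e^{-(\Lambda s_0-o(1))n^2}\qquad\text{for all }k.$$

With $k_*=\lceil\exp(n^{3/2})\rceil$, it follows that $\mathsf P(\sigma_\delta\le k_*+K)\to0$.

While $k<\sigma_\delta$ and $M(k)>m'$, the positive and negative parts of $x(k)$ both have mass at least $(m'-2\pi|q|)/2$. Lemma 4 then applies with $\zeta=(m'-2\pi|q|)/(2n)$. Each block of $n$ steps begun in this situation decreases $M$ by at least $e^{-Cn}$ in conditional mean, so the situation lasts at most $e^{Cn}$ steps in expectation. Hence $\mathsf P(M(k_*)>m')\to0$.

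Finally, for $k>k_*+K$, the Markov property at time $k-K$ and Lemma 3 give

$$\mathsf P\big(\sigma_\delta=k,\ M(k_*)\le m'\big)\le e^{-(\Lambda s-o(1))n^2}.$$

Summing over $k$ shows that $\mathsf P(\sigma\le e^{(\Lambda s-\varepsilon)n^2})\to0$ for every $\varepsilon>0$. Letting $s\uparrow t_{|q|}$ proves the lower bound in probability, and hence the lower bound for the mean. □

## Appendix H. Proof of Theorem 2

If $M\le\gamma$, all pairs of phases are within distance $\gamma$. Thus $T_\gamma\le T^{(1)}$, and Lemma 7 gives the stated bound.

After $T^{(1)}$ we have $W=0$, so the positive and negative parts of $x$ both have mass $M/2$. If $M>0$, Lemma 4 applies with $\zeta=M/(2n)$. It gives

$$\mathsf E[M(k+n)\mid x(k)]\le(1-e^{-Cn})M(k).$$

Since $M$ is nonincreasing, it tends to zero almost surely. □

## Appendix I. Proof of Corollary 1

At time $T_\gamma$, all phases lie in an arc of length $2\gamma<\pi$, so $W=0$. Thus $T_\gamma\ge\sigma$ whenever $W(x(0))\ne0$. Part 1 follows from Theorems 1 and 2 and Markov's inequality.

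For independent uniform phases, $\eta\ge d(x_0)$ and $x_0$ is uniform, so $\mathsf E[\log^+(1/\eta)]\le C$. Theorem 2 gives the upper bound in part 2.

With probability $(\pi n)^{-n}=e^{-o(n^2)}$, every $\theta_i(0)$ is within $1/n$ of $2\pi i/n$. On this event, $W=1$ and $|x_e|\le(2\pi+2)/n$. Theorem 1 holds for every sequence of such states, and therefore uniformly over them. This gives $\mathsf E[T_\gamma]\ge e^{(\Lambda t_1-o(1))n^2}$. □
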